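# Decision Scoring Rules via One Separating Hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert tells a principal which action to take and forecasts its result. Once the result is known, a *decision scoring rule* determines his pay. Oesterheld and Conitzer (2021) showed that the rules under which he does best by being honest are, edge cases aside, those that give or sell him shares in the principal's utility. We give a short proof of their characterization. For each forecast, honesty makes two convex sets disjoint, and the coefficients of a separating hyperplane are the quantities of shares and securities that the forecast buys. This one step shows that only expected utilities can be elicited about the outcome, that scores are affine in utility, that share quantities are non-negative, and that the quantities form a subgradient. The argument needs no interiority assumption, so it also settles the edge cases. The only further thing a proper rule can do is fine the expert for events that his own report declared impossible.

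## 1 Introduction

A mining company must pick one site to drill and pays a geologist for advice. The geologist names a site and forecasts its yield. The company drills there and nowhere else, so his fee can depend only on the forecast and on the yield of that site. If the fee rewards accuracy alone, he may name a site that he knows to be barren. Which fees make him name the best site and forecast it honestly?

When a forecast does not affect any decision, the honest payment schemes are the *proper scoring rules*, which correspond to subgradients of convex functions (McCarthy, 1956; Savage, 1971; Gneiting and Raftery, 2007). Oesterheld and Conitzer (2021), henceforth OC, answered the question for recommendations. In their characterization the expert buys shares in the principal's project according to a price schedule. Their proof, the only one we know for the general model, has several stages. It shows that the honest score is continuous, and then compares forecasts with two-outcome lotteries to show that this score depends only on means. Three mixture arguments then lead to affinity in utility, after which the classical subgradient argument applies.

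**Contributions** We replace these stages by one separation of two convex sets. After fixing the model (Section 2), we show that a rule is proper exactly when each report's payment is capped by a portfolio that no expert values above his honest score (Section 3). OC's structural results follow in a few lines each (Section 4). So does their characterization, which we prove in the four forms of their Section 5 and extend to degenerate reports (Section 5). Section 6 discusses related work, in particular that of Carroll (2015), from whom we borrow the idea of capping a contract by separation. Appendix A proves the two standard facts of convex analysis that we use. No result of OC is assumed.

## 2 Setup

We use OC's model. The principal has a finite set $A$ of at least two actions and a non-constant utility function $u\colon\Omega\to\mathbb R$ on outcomes. Before acting, she sees evidence $e$ from a finite non-empty set $H$. We allow $\Omega$ to be any set and write $\Delta(\Omega)$ for the finitely supported distributions on it. This covers OC's finite outcome sets, and also the real-valued utilities of their Sections 4 and 5, for which $\Omega=\mathbb R$ and $u(y)=y$.

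The expert's *belief* consists of a distribution $Q\in\Delta(H)$ and distributions $P(\cdot\mid e,a)\in\Delta(\Omega)$ for all $e$ and $a$. He reports a *recommendation* $\alpha\in A^H$ and a *prediction* $\hat r$ from
$$R=\Delta(H)\times\Delta(\Omega)^H .$$
The principal sees $e$, takes action $\alpha(e)$, sees the outcome $\omega$, and pays $s(\hat r,e,\omega)$. The function $s\colon R\times H\times\Omega\to\mathbb R$ is a *decision scoring rule* (DSR).

A prediction $r=(Q,P)$ defines a joint distribution $r(e,\omega)=Q(e)P(\omega\mid e)$, and every finitely supported distribution on $H\times\Omega$ arises in this way. The expected score for predicting $\hat r$ when $r$ is true is
$$S(\hat r,r)=\sum_{e,\omega}r(e,\omega)\,s(\hat r,e,\omega).$$
Given a belief, the true prediction for $\alpha$ is $r_\alpha=(Q,P_\alpha)$, where $P_\alpha(\cdot\mid e)=P(\cdot\mid e,\alpha(e))$. The recommendation $\alpha$ is *honest* if, for every $e$, the action $\alpha(e)$ maximizes expected utility given $e$.

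**Definition 1.** A DSR is *proper* if for every belief and every report $(\alpha,\hat r)$ there is an honest $\alpha^*$ with
$$S(\hat r,r_\alpha)\le S(r_{\alpha^*},r_{\alpha^*}).$$

The *summary* of a prediction $r$ is
$$x(r)=(Q,\boldsymbol\mu),\qquad\text{where }\mu_e=\sum_\omega r(e,\omega)u(\omega).$$
OC call the $\mu_e$ *Arrow-Debreu means*. The summary is linear in the joint distribution, so the set $X$ of all summaries is convex.

**Definition 2.** A *portfolio* is a vector $q=(q^E,q^Y)\in\mathbb R^H\times\mathbb R^H_{\ge0}$. At $(e,\omega)$ it pays $q^E_e+q^Y_e\,u(\omega)$.

Here $q^E_e$ counts *securities*, which pay 1 if $e$ occurs, and $q^Y_e$ counts *shares*, which pay the principal's utility if $e$ occurs. The expected payment of $q$ under $r$ is $q\cdot x(r)$.

## 3 Proper decision scoring rules are capped by portfolios

The following theorem is the heart of the argument, so we prove it here. The remaining proofs are in the appendices.

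**Theorem 3.1.** *A DSR is proper if and only if for every prediction $\hat r$ there is a portfolio $q=q(\hat r)$ such that*
$$S(\hat r,r)\;\le\;q\cdot x(r)\;\le\;S(r,r)\qquad\text{for all }r\in R.\tag{1}$$

*Proof.* $\Leftarrow$: Fix a belief, a report $(\alpha,\hat r)$ and an honest $\alpha^*$. Switching from $\alpha$ to $\alpha^*$ preserves $Q$ and lowers no $\mu_e$. Since $q^Y\ge0$,
$$S(\hat r,r_\alpha)\le q\cdot x(r_\alpha)\le q\cdot x(r_{\alpha^*})\le S(r_{\alpha^*},r_{\alpha^*}).\tag{2}$$

$\Rightarrow$: For all $\hat r$ and all $r=(Q,P)$ and $r'=(Q,P')$, propriety gives
$$S(\hat r,r)\le S(r,r),\tag{3}$$
$$S(\hat r,r)\le S(r',r')\quad\text{if }\mu_e<\mu'_e\text{ for every }e.\tag{4}$$
For (3), take the belief in which every action yields $P$. For (4), take the belief in which one action yields $P'$ and the others yield $P$. The only honest recommendation is then to take the first action at every $e$.

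Fix $\hat r$. Writing $(Q,\boldsymbol\mu)$ for $x(r)$, define
$$\begin{aligned}
D&=\{(Q,\ \boldsymbol\mu+\mathbf d,\ S(\hat r,r)) : r\in R,\ \mathbf d\in\mathbb R^H_{>0}\},\\
T&=\{(Q,\ \boldsymbol\mu,\ S(r,r)+t) : r\in R,\ t>0\}.
\end{aligned}$$
Both sets are convex. Indeed, $x(r)$ and $S(\hat r,r)$ are linear in the joint distribution of $r$, and by (3), $S(r,r)=\max_{r''}S(r'',r)$ is a convex function of it. The sets are disjoint, because a common point would violate (4).

Both sets lie in the hyperplane $\sum_eQ(e)=1$. By the separation theorem (Lemma A.1), some nonzero vector $(q^E,q^Y,-c)$ therefore has non-negative inner product with every point of $D$ and non-positive inner product with every point of $T$. Letting $d_e\to\infty$ shows $q^Y_e\ge0$, and letting $t\to\infty$ shows $c\ge0$. Letting $\mathbf d\to0$ and $t\to0$ gives
$$c\,S(\hat r,r)\le q\cdot x(r)\le c\,S(r,r)\qquad\text{for all }r\in R.$$
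If $c=0$, then taking $r$ to be a point mass gives $q^E_e+q^Y_eu(\omega)=0$ for all $e,\omega$. As $u$ is not constant, this forces $q=0$, a contradiction. So $c>0$, and dividing by $c$ yields (1). □

The proof never examines a tie between actions with different outcome distributions. It uses only the strict comparisons in (4), and the hyperplane's weak inequalities survive the limit $\mathbf d\to0$. This is why we need no continuity lemma.

## 4 Scores see only expected utilities and are affine

At $r=\hat r$ the two ends of (1) coincide. The cap is thus attained in expectation, and so it is attained at every event that $\hat r$ considers possible.

**Corollary 4.1.** *Let $s$ be proper and let $q$ satisfy (1) for $\hat r$.*

*(a) For all $e,\omega$ we have $s(\hat r,e,\omega)\le q^E_e+q^Y_eu(\omega)$, with equality if $\hat r(e,\omega)>0$.*

*(b) If $x(r)=x(\hat r)$ and $\operatorname{supp}r\subseteq\operatorname{supp}\hat r$, then $S(\hat r,r)=S(r,r)$.*

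Part (b) gives OC's Theorem 3.1, without its hypothesis that the conditional means lie strictly between the extreme utilities. Part (a) gives their Lemma 3.2: at evidence of positive probability, predicted outcomes of equal utility earn equal scores.

OC state their characterization for rules that use only the summary of the prediction, and we now do the same.

**Definition 3.** A DSR is *mean-based* if it depends on $\hat r$ only through $\hat x=x(\hat r)$. We then write $s(\hat x,e,\omega)$ and $S(\hat x,r)$. A summary $x$ *rules out* $(e,\omega)$ if $r(e,\omega)=0$ for every $r$ with $x(r)=x$. It is *nondegenerate* if $Q(e)>0$ and $\inf u<\mu_e/Q(e)<\sup u$ for all $e$.

For $\Omega=\mathbb R$, nondegeneracy just means that $Q$ has full support.

**Corollary 4.2.** *Let $s$ be proper and mean-based. Then the portfolios in (1) can be chosen in the form $q(\hat r)=f(x(\hat r))$, and*
$$s(\hat x,e,\omega)=f^E_e(\hat x)+f^Y_e(\hat x)\,u(\omega)$$
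*unless $\hat x$ rules out $(e,\omega)$. A nondegenerate summary rules out nothing.*

This is OC's affinity result (their Lemma 4.1), with its edge cases made explicit.

## 5 Characterizations

### 5.1 Selling shares and securities

We need some standard terms. A map $f$ is a *subgradient* of $F$ if $F(x)\ge F(\hat x)+f(\hat x)\cdot(x-\hat x)$ for all $x,\hat x$. It is *cyclically monotone* if
$$\sum_{i=1}^k f(x_{i-1})\cdot(x_i-x_{i-1})\le0\qquad\text{whenever }x_k=x_0,$$
and *strictly* so if equality holds only for constant cycles. For cyclically monotone $f$ and points $b,x$, put $z_i=b+\frac ik(x-b)$ and define
$$\int_b^x f=\lim_{k\to\infty}\sum_{i=1}^k f(z_{i-1})\cdot(z_i-z_{i-1}),\qquad
\int_{f|[b,x]}f^{-1}=\lim_{k\to\infty}\sum_{i=1}^k z_i\cdot\big(f(z_i)-f(z_{i-1})\big).$$
Appendix A.2 shows that these limits exist and agree with OC's path integrals.

Finally, a *fine* is a function $\varphi\colon X\times H\times\Omega\to\mathbb R_{\ge0}$ such that $\varphi(\hat x,e,\omega)=0$ unless $\hat x$ rules out $(e,\omega)$.

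**Theorem 5.1** (OC's characterization, edge cases included)**.** *A mean-based DSR $s$ is proper if and only if*
$$s(\hat x,e,\omega)=f^E_e(\hat x)+f^Y_e(\hat x)\,u(\omega)-g(\hat x)-\varphi(\hat x,e,\omega)\tag{5}$$
*for a fine $\varphi$ and functions $f\colon X\to\mathbb R^H\times\mathbb R^H_{\ge0}$ and $g\colon X\to\mathbb R$ that satisfy one, and hence all, of the following conditions.*

*(i) $g(x)=f(x)\cdot x-F(x)$ for a convex function $F$ with subgradient $f$.*

*(ii) $f$ is cyclically monotone, and $g(x)=f(x)\cdot x-\int_b^xf-C$ for some $b\in X$ and $C\in\mathbb R$.*

*(iii) $g=G\circ f$ for a function $G$ on $\operatorname{im}f$ with subgradient $f^{-1}$. That is, $G(q)\ge G(f(x))+x\cdot(q-f(x))$ for all $x\in X$ and $q\in\operatorname{im}f$.*

*(iv) $f$ is cyclically monotone, and $g(x)=\int_{f|[b,x]}f^{-1}-C$ for some $b\in X$ and $C\in\mathbb R$.*

*Moreover, for such a rule, if $f^Y_e>0$ throughout and $Q(e)>0$, then every report that recommends a suboptimal action at $e$ is strictly worse than an honest report. If $\varphi=0$, then the true summary is always the unique best one to report exactly when $f$ is strictly cyclically monotone.*

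In words, reporting $\hat x$ buys the portfolio $f(\hat x)$ at price $g(\hat x)$. At a nondegenerate report the fine vanishes, so the expected score under true summary $x$ is
$$f(\hat x)\cdot x-g(\hat x).$$
Substituting (i), (ii), (iii) and (iv) for $g$ gives OC's Theorems 5.1, 5.2, 5.4 and 5.5, respectively.

### 5.2 The edge cases

At the start of their Section 5, OC set edge cases aside. If all reports are to be covered, the fine cannot be dropped.

**Example 1.** Let $|H|=1$, $\Omega=\{0,1,2\}$ and $u(\omega)=\omega$. Pay $\omega-\omega^2$ if the reported mean is $0$, and pay $\omega$ otherwise. The expected score is at most the expected utility, with equality under a true prediction, so the rule is proper. But the report $0$ pays $0,0,-2$ on the three outcomes, which is not affine in utility.

OC's notation also admits reports in $\Delta(H)\times\mathbb R^H$ outside $X$, which no belief makes true, and real random variables that need not have finite support. Neither changes the result. A rule that is proper with these extra reports and beliefs is proper without them, so it has the form (5) on $X$. Conversely, the proof of sufficiency applies unchanged to $f,g$ defined on any convex superset of $X$, and to all beliefs on $\mathbb R$ with finite means.

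## 6 Related work

### 6.1 Oesterheld and Conitzer (2021)

The model, the characterization and its interpretation through shares are OC's. Our contribution is Theorem 3.1 and the short route it provides, together with the treatment of degenerate reports. The theorem and its two corollaries do the work of their Lemmas B.1–B.3, Theorem 3.1, Lemma 3.2 and Lemma 4.1. We do not revisit their application to multiple experts or their appendix on differentiable rules.

Earlier, Othman and Sandholm (2010) treated differentiable rules with two outcomes and no evidence. Chen et al. (2014) characterized strictly proper elicitation by a principal who randomizes over all actions, and also studied the elicitation of a single recommendation.

### 6.2 Separation arguments for linear contracts

The closest precedent for our proof is Carroll (2015). In a moral hazard problem, he separates the convex hull of a contract's graph from a second convex set. This yields an affine contract that lies above the given one and has at least as good a worst-case guarantee. Walton and Carroll (2022) extend the approach, and Zuo (2026) uses concave envelopes of contracts in a multidimensional model. Those papers show that linear contracts are *optimal*. In our setting the second set is the region above the honest score. This forces the cap to touch the contract, which shows that linearity is *necessary*.

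Placing an affine function between a concave and a convex one is the classical sandwich argument behind Fenchel duality (Rockafellar, 1970, Section 31). Separation is also a known route to Harsanyi's aggregation theorem, another result in which agreement on lotteries forces affinity (Border, 1985).

### 6.3 Affine scores

We claim no novelty for the equivalences in Lemma A.2. Condition (i) is the usual characterization of truthful affine scores (Gneiting and Raftery, 2007; Frongillo and Kash, 2014). Condition (ii) goes back to Rockafellar (1970, Section 24) and Rochet (1987). Conditions (iii) and (iv) are OC's dual forms, and our short derivations of them follow theirs.

## A Background: convex analysis

### A.1 Separation

This is the textbook separation theorem, with its usual proof.

**Lemma A.1.** *Let $D,T$ be disjoint non-empty convex subsets of a hyperplane $\{w\in\mathbb R^n:\ell\cdot w=1\}$. Then some $v\ne0$ satisfies $v\cdot w\ge0$ on $D$ and $v\cdot w\le0$ on $T$.*

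*Proof.* The convex hull $N$ of $D\cup(-T)$ consists of the points $\lambda w-(1-\lambda)w'$ with $w\in D$, $w'\in T$ and $\lambda\in[0,1]$. If such a point were $0$, applying $\ell$ would give $\lambda=\frac12$ and hence $w=w'$. So $0\notin N$.

For finite non-empty $W\subseteq N$, let $p\ne0$ be the point of $\operatorname{conv}W$ nearest the origin. Then $p\cdot w\ge\|p\|^2$ for all $w\in W$. Thus any finitely many of the compact sets $\{v:\|v\|=1,\ v\cdot w\ge0\}$, $w\in N$, have a common point. Hence all of them do. □

### A.2 Four descriptions of a price list

Let $f$ be cyclically monotone on a convex set, and let $z_i$ be as in Section 5.1. Cycles of length two show that $h(t)=f(b+t(x-b))\cdot(x-b)$ is non-decreasing on $[0,1]$. Its lower and upper Riemann sums are
$$L_k(x)=\sum_{i=1}^k f(z_{i-1})\cdot(z_i-z_{i-1}),\qquad U_k(x)=\sum_{i=1}^k f(z_i)\cdot(z_i-z_{i-1}),$$
so both converge to $\int_0^1h=\int_b^xf$. Telescoping gives
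$$L_k(x)+\sum_{i=1}^k z_i\cdot\big(f(z_i)-f(z_{i-1})\big)=f(x)\cdot x-f(b)\cdot b.$$
So the second integral exists as well, and
$$\int_b^xf+\int_{f|[b,x]}f^{-1}=f(x)\cdot x-f(b)\cdot b.\tag{6}$$

**Lemma A.2.** *Let $X\subseteq\mathbb R^n$ be any non-empty convex set, and let $f\colon X\to\mathbb R^n$ and $g\colon X\to\mathbb R$. Each of the conditions (i)–(iv) of Theorem 5.1 is equivalent to*
$$f(\hat x)\cdot x-g(\hat x)\le f(x)\cdot x-g(x)\qquad\text{for all }x,\hat x\in X.\tag{7}$$
*When they hold, (7) is strict for all $\hat x\ne x$ if and only if $f$ is strictly cyclically monotone.*

*Proof.* Put $F(x)=f(x)\cdot x-g(x)$. Then (7) reads
$$F(x)-F(\hat x)\ge f(\hat x)\cdot(x-\hat x).\tag{8}$$

*(7) ⇔ (i).* Inequality (8) is the subgradient inequality. It makes $F$ a maximum of affine functions, hence convex.

*(7) ⇔ (ii).* Summing (8) around a cycle gives cyclic monotonicity. Summing it along $z_0,\dots,z_k$ in each direction gives $L_k(x)\le F(x)-F(b)\le U_k(x)$. So (ii) holds for any $b$, with $C=F(b)$. Conversely, assume (ii). Take the cycle that goes from $b$ to $\hat x$ in $k$ equal steps, jumps to $x$, and returns to $b$ in $k$ equal steps. It gives
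$$L_k(\hat x)+f(\hat x)\cdot(x-\hat x)-U_k(x)\le0,$$
which becomes (8) as $k\to\infty$.

*(7) ⇔ (iii).* If $f(x)=f(\hat x)$, then (7) in both directions gives $g(x)=g(\hat x)$. So $g=G\circ f$ for some $G$. Whenever $g=G\circ f$, (7) is the inequality in (iii) at $q=f(\hat x)$.

*(ii) ⇔ (iv).* This is (6), with $f(b)\cdot b$ absorbed into $C$.

*Strictness.* If (8) is strict for $\hat x\neq x$, summing it around cycles gives strict cyclic monotonicity. Conversely, let $z$ be the midpoint of $\hat x\ne x$. Strictness for the cycle $\hat x,z,\hat x$ gives $(f(z)-f(\hat x))\cdot(x-z)>0$. By (8),
$$F(x)-F(\hat x)\ge f(\hat x)\cdot(z-\hat x)+f(z)\cdot(x-z)>f(\hat x)\cdot(x-\hat x).\qquad\square$$

*Remark.* OC define the integral of $f^{-1}$ by filling the jumps of $f|[b,x]$ with segments and partitioning the resulting curve. This gives the same value as our definition. Such a partition $f(b)=q_0,\dots,q_k=f(x)$ lies over ordered points $b=z_0,\dots,z_k=x$ of the segment, possibly with repeats. Monotonicity of $h$ gives
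$$q_{i-1}\cdot(z_i-z_{i-1})\le\int_{z_{i-1}}^{z_i}f\le q_i\cdot(z_i-z_{i-1}).$$
So $\sum_i q_{i-1}\cdot(z_i-z_{i-1})$ is within $\|x-b\|\max_i\|q_i-q_{i-1}\|$ of $\int_b^xf$. The same telescoping shows that $\sum_i z_i\cdot(q_i-q_{i-1})$ tends to the value given by (6).

## B Proofs for Section 4

### B.1 Proof of Corollary 4.1

(a) The inequality is the left half of (1) for the point mass at $(e,\omega)$. Setting $r=\hat r$ in (1) gives $S(\hat r,\hat r)=q\cdot x(\hat r)$. So the non-negative gap between the two sides has mean zero under $\hat r$, and it vanishes on the support of $\hat r$.

(b) By (a) and the assumption on supports, $S(\hat r,r)=q\cdot x(r)=q\cdot x(\hat r)=S(\hat r,\hat r)$. With (1), this gives
$$S(r,r)=q(r)\cdot x(r)=q(r)\cdot x(\hat r)\le S(\hat r,\hat r)=S(\hat r,r)\le S(r,r).\qquad\square$$

### B.2 Proof of Corollary 4.2

Condition (1) involves $\hat r$ only through the payments $s(\hat r,\cdot,\cdot)$. So one portfolio $f(\hat x)$ serves all predictions with summary $\hat x$. If $\hat x$ does not rule out $(e,\omega)$, one of these predictions has $\hat r(e,\omega)>0$, and Corollary 4.1(a) gives the claimed equality.

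Now let $x(r)$ be nondegenerate, fix $(e,\omega)$, and put $m=\mu_e/Q(e)$. For small $\varepsilon>0$, the number $(m-\varepsilon u(\omega))/(1-\varepsilon)$ lies strictly between $\inf u$ and $\sup u$. It is therefore the mean utility of some $P'\in\Delta(\Omega)$. Replacing $P(\cdot\mid e)$ by $\varepsilon\delta_\omega+(1-\varepsilon)P'$ preserves the summary and gives $(e,\omega)$ positive probability. □

## C Proof for Section 5

*Proof of Theorem 5.1.* By Lemma A.2, we may replace (i)–(iv) by (7).

$\Rightarrow$: Take $f$ from Corollary 4.2 and $g=0$; the price is already included in the securities. Define $\varphi$ by (5). It is a fine by Corollaries 4.1(a) and 4.2. For $x=x(r)$, (1) gives
$$f(\hat x)\cdot x\le S(r,r)=f(x)\cdot x,$$
which is (7).

$\Leftarrow$: Let $r$ have summary $x$. Fines are non-negative, and $\varphi(x,\cdot,\cdot)$ vanishes on the support of $r$. So (5) and (7) give
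$$S(\hat x,r)\le f(\hat x)\cdot x-g(\hat x)\le f(x)\cdot x-g(x)=S(x,r).\tag{9}$$
This is (1) for the portfolio obtained from $f(\hat x)$ by subtracting $g(\hat x)$ from each security coordinate. Hence $s$ is proper by Theorem 3.1.

Finally, if $Q(e)>0$ and $\alpha(e)$ is suboptimal, then switching to an honest recommendation strictly raises $\mu_e$. So $f^Y_e>0$ makes the middle inequality of (2) strict. If $\varphi=0$, the first inequality of (9) is an equality, and the last claim is the strictness part of Lemma A.2. □
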